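# Stable Spectral Representations of Multivariate Covariance Functions over the Hypertorus cross Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bachoc, Peron and Porcu characterized the continuous, componentwise isotropic, matrix valued covariance functions on $\mathbb S^{d_1}\times\mathbb S^{d_2}\times\mathbb R^d$ through a spectral expansion. We prove that this characterization is stable when $d_1,d_2,d\ge2$. If positivity is only assumed on sets of $N$ sites, then the function is uniformly within $CN^{-4/(d_1+d_2+600)}$ of such an expansion, whatever the size of the matrices. The exponent cannot exceed $4/(d_1+d_2-2)$, so it is asymptotically sharp as $d_1+d_2$ grows. Continuity can be dropped if nugget terms are allowed. In dimensions at least three measurability can be dropped too, at the price of halving the exponent. If one of the dimensions equals one, stability fails completely.

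## 1 Introduction

### 1.1 Context

Consider a $p$-variate Gaussian field over $X=\mathbb S^{d_1}\times\mathbb S^{d_2}\times\mathbb R^d$ whose covariance $K$ depends only on the three distances $t=(t_1,t_2,t_3)$. By Theorem 3.1 of Bachoc et al. (2022), a continuous $K$ is positive definite exactly when

$$K(t)=\sum_{\mathbf k\in\mathbb N_0^2}\mathbf B_{\mathbf k}(t_3)\,C_{k_1}^{(d_1-1)/2}(\cos t_1)\,C_{k_2}^{(d_2-1)/2}(\cos t_2).\tag{1.1}$$

Here the Gegenbauer polynomials equal $1$ at $1$, the $\mathbf B_{\mathbf k}$ are continuous isotropic covariances on $\mathbb R^d$, and $\sum\mathbf B_{\mathbf k}(0)$ converges.

The hypothesis involves arbitrarily many sites. We ask what remains of (1.1) if $K$ is only known to give valid covariance matrices on $N$ sites.

### 1.2 Literature

The expansion (1.1) descends from Schoenberg (1938, 1942) and Berg and Porcu (2017). Versions for Gelfand pairs are due to Berg et al. (2018) and Berg (2020). All of them require continuity and positivity of every order.

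On $\mathbb R^d$, $d\ge2$, Crum (1956) showed that a measurable isotropic covariance is continuous apart from a nugget. Removing measurability is a recent theme. OpenAI (2026) proved a rigidity theorem for rotation invariant spectral measures of the algebraic plane. Davies (2026) and Koshelev et al. (2026) have related transfer results for colourings, and Damase and Pascoe (2026) discuss the question on spheres.

Positivity of finite order has been studied for entrywise maps of matrices (FitzGerald and Horn, 1977). For finite matrices, Blekherman et al. (2020) and Bakshi et al. (2020) relate positivity of small principal submatrices to the Frobenius or spectral distance from the semidefinite cone. These normalized distances do not control individual entries. We know of no earlier bound in the uniform norm for isotropic kernels, even on one sphere.

### 1.3 The Problems, and our Contribution

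Two problems are left open by this literature.

**A.** Must a kernel that is positive on $N$ sites be uniformly close to an expansion (1.1), when no modulus of continuity is prescribed?

**B.** If so, at which rate?

Let $\mathcal E(N)$ be the supremum of this distance, measured in the trace norm, over continuous $K$ with $\operatorname{tr}K(0)=1$. Our answers are as follows.

**1.** If $d_1,d_2,d\ge2$, then
$$cN^{-4/(d_1+d_2-2)}\le\mathcal E(N)\le CN^{-4/(d_1+d_2+600)}.$$
The constants do not depend on $p$, and the exponents do not depend on $d$. The upper bound has versions for discontinuous and for nonmeasurable kernels.

**2.** If one dimension equals $1$, then $\mathcal E(N)=1$ for all $N$. A bound involving the modulus of continuity survives, and letting $N\to\infty$ recovers (1.1) in all dimensions.

Section 2 collects background. Section 3 proves the upper bound. Section 4 treats the lower bound and factors of dimension one.

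## 2 Background Material

### 2.1 Kernels of Finite Order

Put $d_3=d$ and $a_i=(d_i-1)/2$. Until Section 4.2, all $d_i\ge2$. We drop the index $i$ when discussing one factor. Constants $c,C>0$ depend only on the dimensions and on orders of differentiation. We write $\|\cdot\|$ for the operator norm and for the associated total variation of a measure, and $\|\cdot\|_{\rm tr}$ for the trace norm.

Let $t(x,x')\in I=[0,\pi]^2\times[0,\infty)$ be the triple of geodesic distances. A *kernel* is any map $K$ from $I$ to the real symmetric $p\times p$ matrices. It is *positive definite of order $N$* if $[K(t(x_j,x_l))]_{j,l\le N}$ is positive semidefinite for all $x_1,\dots,x_N\in X$. Then

$$\sum_{j,l}\operatorname{tr}\big(A_j^*K(t(x_j,x_l))A_l\big)\ge0\qquad(A_j\in\mathbb C^{p\times p}).\tag{2.1}$$

We call $K$ *normalized* if $\operatorname{tr}K(0)=1$, and put $\|K\|_\infty=\sup_t\|K(t)\|_{\rm tr}$. Order two gives $-K(0)\preceq K(t)\preceq K(0)$, hence $\|K\|_\infty=\operatorname{tr}K(0)$.

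### 2.2 Background from Harmonic Analysis

For $\xi\ge0$ let
$$\phi_\xi(t)=\int\cos(\xi v)\,P_t(dv).\tag{2.2}$$
The probability $P_t$ on $(-t,t)$ has density proportional to $(\cos v-\cos t)^{a-1}$ on a sphere (for $t<\pi$), and to $(t^2-v^2)^{a-1}$ on $\mathbb R^d$. By the Dirichlet–Mehler and Poisson formulas (Olver et al., 2010), $\phi_\xi$ is the regular radial solution of $\mathcal L\phi=\xi^2\phi$ with $\phi(0)=1$. Here $\mathcal L=-\Delta+a^2$ on a sphere and $\mathcal L=-\Delta$ on $\mathbb R^d$. On a sphere, $\phi_{k+a}(t)=C_k^a(\cos t)$.

Let $\Lambda=(a_1+\mathbb N_0)\times(a_2+\mathbb N_0)\times[0,\infty)$, and for $\xi\in\Lambda$ let $\phi_\xi(t)$ be the product of the three functions. We compactify the factors of $\Lambda$ as follows. For a sphere we add the limits of the even and of the odd degrees, with $\phi=1_{\{0\}}\pm1_{\{\pi\}}$. For $\mathbb R^d$ we add $\infty$, with $\phi=1_{\{0\}}$. For each $t$, the map $\xi\mapsto\phi_\xi(t)$ is continuous on the resulting compact space $\overline\Lambda$.

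Let $\mathcal P$ be the class of kernels $\int\phi_\xi\,F(d\xi)$, where $F$ is a finite measure on $\overline\Lambda$ with real positive semidefinite values. They are positive definite of every order. Those with $F$ carried by $\Lambda$ form the class $\mathcal P_c$ and have the form (1.1). The added points give the nugget terms.

Spheres carry their uniform probability, and $\kappa_k\asymp(k+1)^{2a}$ is the dimension of the harmonics of degree $k$. For orthonormal $o,v$ put $z_v(x)=\langle x,o\rangle+\mathrm i\langle x,v\rangle$. Its argument is uniform and independent of its modulus. The squared distance $1-|z_v|^2$ from $x$ to the plane of $o,v$ is at most $s$ with probability $s^a$. Hence, for real $k\ge0$,
$$e_k:=\int|z_v|^{2k}=\frac{\Gamma(a+1)\Gamma(k+1)}{\Gamma(k+a+1)}\asymp(k+1)^{-a}.$$
For integer $k$, $z_v^k$ is a harmonic of degree $k$, and Wick's formula gives
$$\int z_v^k\,\overline{z_{v'}^k}=e_k\Big(\frac{1+\langle v,v'\rangle}2\Big)^k.\tag{2.3}$$

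### 2.3 Symbols and their Cost

A finite matrix valued measure $\mu$ on $I$ is determined by its *symbol* $\hat\mu(\xi)=\int\phi_\xi\,d\mu$, $\xi\in\Lambda$. Put $\langle K,\mu\rangle=\int\operatorname{tr}(K\,d\mu)$. For a matrix valued measure $\nu$ on $X$, let $\mu_\nu$ be the image of $\nu(dx')\nu(dx)^*$ under $t(\cdot,\cdot)$.

We say that $\hat\mu$ has *cost at most $W$* if $\mu$ is a total variation limit of finite sums $\sum\mu_{\nu_j}$ with $\sum\|\nu_j\|^2\le W$. This is an isotropic analogue of the $\ell^1$ cost of rank one decompositions (Balan et al., 2020). The same definition applies on a single factor. Four rules will be used.

**(C1)** Costs add under sums and under integrals of norm continuous families. They multiply under products of symbols on different factors, at most one of which is not scalar.

**(C2)** If $Q=\hat q$, then $QQ^*$ has cost at most $\|q\|^2$. Indeed, spread $q$ uniformly over the sets $\{x:t(o,x)=t\}$ and use the product formula for $\phi_\xi$.

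**(C3)** Multiplying by the indicator of the even, or the odd, degrees of a sphere does not increase the cost. Indeed, replace $\nu$ by its even or odd part.

**(C4)** If $\nu$ has density $\sum Y_k$ on a sphere, with $Y_k$ of degree $k$, then $\hat\mu_\nu(k+a)=\|Y_k\|_2^2/\kappa_k$, by the addition formula.

## 3 Theoretical Results

### 3.1 A Stable Spectral Representation

**Theorem 3.1.** *Let $d_1,d_2,d\ge2$ and $\gamma=4/(d_1+d_2+600)$. Let $K$ be normalized and positive definite of order $N\ge3$. For each factor of dimension two, assume that $\operatorname{tr}K$ is Lebesgue measurable in that distance when the other two are zero. Then some $\widetilde K\in\mathcal P$ satisfies*
$$\|K-\widetilde K\|_\infty\le CN^{-\gamma/2}.$$
*If $K$ is Borel measurable, the bound improves to $CN^{-\gamma}$. In either case, if $K$ is continuous at $0$, we may take $\widetilde K\in\mathcal P_c$.*

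The proof rests on three lemmas and a proposition. By duality, the main task is to show that a nonnegative symbol has small cost after a small perturbation.

### 3.2 Approximate Continuity

Let $r(t)=\sin t$ on a sphere and $r(t)=t$ on $\mathbb R^d$. The next lemma is in the spirit of Crum (1956). Its proof uses a Banach integral, a device that also appears in Koshelev et al. (2026).

**Lemma 3.2.** *Let $K$ be as in Theorem 3.1.*

*(a) If $t,t'$ differ only in coordinate $i$, and $|t_i-t_i'|\le\delta r(t_i)$ with $\delta\le1/2$, then*
$$\|K(t)-K(t')\|_{\rm tr}\le C(\delta^{1/4}+N^{-1/2}).$$

*(b) There is a Borel kernel $K'$, with $K'(0)=K(0)$ and $\|K-K'\|_\infty\le CN^{-1/2}$, such that $\langle K',\mu\rangle\ge-C\eta W$ whenever $\hat\mu$ has cost at most $W$. Here $\eta=N^{-1/2}$, or $\eta=N^{-1}$ if $K$ is Borel.*

**Proof.** (a) Fix $o\in X$, let $m=\lfloor(N-1)/2\rfloor$, and choose directions $u_1,\dots,u_m\in\mathbb S^{d_i-1}$ at $o_i$. Let $x_j,x_j'$ be at distances $t,t'$ from $o$, with $i$-th components in direction $u_j$. Their other components are common to all $2m$ points.

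Take an orthogonal symmetric $U$ with $\operatorname{tr}U(K(t)-K(t'))=\|K(t)-K(t')\|_{\rm tr}$. In (2.1), give the coefficients $sU$, $\mathrm{Id}/m$, $-\mathrm{Id}/m$ to $o$, $x_j$, $x_j'$. Minimizing over real $s$ yields
$$\|K(t)-K(t')\|_{\rm tr}^2\le\frac1{m^2}\sum_{j,l}\big[g(V_{jl})+g(\lambda^2V_{jl})-2g(b+\lambda V_{jl})\big].\tag{3.1}$$
Here $V_{jl}=|u_j-u_l|^2$, and $g(z)$ is $\operatorname{tr}K$ at two points that differ only in factor $i$, with squared chordal distance $r(t_i)^2z$. Moreover $\lambda=r(t_i')/r(t_i)$ satisfies $|\lambda-1|\le\delta$, and $0\le b\le\delta^2$. Since $|g|\le1$, the diagonal contributes at most $4/m$.

If $d_i=2$, take the $u_j$ independent and uniform. For $j\ne l$, $V_{jl}$ has density $(\pi\sqrt{z(4-z)})^{-1}$ on $(0,4)$. The laws of the three arguments of $g$ are within $C\sqrt\delta$ in total variation. To see this, discard $C\delta$-neighbourhoods of $0$ and $4$, and apply the mean value theorem elsewhere. Taking expectations in (3.1) proves (a).

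If $d_i\ge3$, we use a positive linear functional $\int^*$ on all bounded functions of bounded support on $\mathbb R$. It gives intervals their length and satisfies $\int^*g(b+\lambda\,\cdot)=\lambda^{-1}\int^*g$ for $\lambda>0$. To construct it, let $J(g)$ be an invariant mean on the abelian group $\mathbb R/\mathbb Z$ applied to the periodization of $g$. Then apply an invariant mean on the multiplicative group $(0,\infty)$ to the bounded function $\lambda\mapsto\lambda J(g(\lambda\,\cdot))$.

For $\tau\in[0,1]$ choose
$$u_j=\big(\sqrt\tau\cos(2\pi j/m),\sqrt\tau\sin(2\pi j/m),\sqrt{1-\tau},0,\dots,0\big).$$
Then $V_{jl}=\tau v$ with $v=4\sin^2(\pi(j-l)/m)$. Apply $\int^*$ in $\tau$ to (3.1). For $j\neq l$, the three terms become averages of $g$ over $[0,v]$, $[0,\lambda^2v]$ and $[b,b+\lambda v]$. These differ by at most $C\min(1,\delta+\delta^2/v)$, whose average over $j,l$ is at most $C(\delta+1/m)$. This proves (a).

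(b) If $K$ is Borel, let $K'=K$. Otherwise partition each range of distances into its endpoints and countably many intervals on which (a) applies with $\delta=N^{-2}$. On each product of these sets, let $K'$ be one of the values of $K$ there.

If $\|\nu\|=1$, write $\nu=A\,dP$ with $P$ a probability and $\|A\|=1$. Apply (2.1) to $N$ independent points of law $P$, with coefficients $A(x_j)$. Replacing $K$ by $K'$ and taking expectations gives
$$N+N(N-1)\langle K',\mu_\nu\rangle\ge-N^2\|K-K'\|_\infty .$$
Now pass to sums and limits. $\square$

### 3.3 Symbols of Small Cost

In each factor put $y=\log\xi$, $D=\partial/\partial y$ and $\ell=\lceil a\rceil+2$.

**Lemma 3.3.** *Let $Q(y)$ be a smooth matrix function whose derivatives $D^\alpha Q$, $0\le\alpha_i\le\ell_i$, extend continuously to $[-\infty,\infty]^3$. Suppose $\|Q\|\le H$. Suppose also that, for each such $\alpha\ne0$, the integral of $\|D^\alpha Q\|$ over the variables with $\alpha_i>0$ is at most $H$, uniformly in the others. Then $QQ^*$ has cost at most $CH^2$. The same holds on one factor.*

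**Proof.** As a function of one variable $\xi$, Taylor's formula at infinity gives
$$Q(\xi)=Q(\infty)+\frac{(-1)^\ell}{(\ell-1)!}\int_0^\infty(1-\xi/L)_+^{\ell-1}\,L^\ell Q^{(\ell)}(L)\,\frac{dL}L .$$
The boundary terms vanish because $L^jQ^{(j)}(L)$ is a combination of $DQ,\dots,D^jQ$, which are integrable and have limits. Apply this formula in each variable. By (C2), it suffices that $(1-\xi/L)_+^{\ell-1}$ be the symbol of a measure of norm at most $C$.

On $\mathbb R^d$ this function is positive definite, since $\ell-1\ge(d+1)/2$ (Askey, 1973). It is therefore the symbol of a probability.

On a sphere its $\ell$-th difference is $O(L^{1-\ell})$ and vanishes except at $\ell$ or fewer degrees, all below $L$. Summation by parts writes it as a combination, with bounded coefficients, of at most $\ell$ Cesàro multipliers of order $\ell-1$. Cesàro kernels of order greater than $a$ are uniformly bounded in $L^1$ (Dai and Xu, 2013, Section 2.4). $\square$

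The sharp exponent requires measures concentrated along a geodesic. We build them by superposing the classical Gaussian beams $z_v^k$.

**Lemma 3.4.** *On a sphere, the indicator of $\{k+a\}$ has cost at most $C(k+1)^a$. Further, let $\sigma$ be small and $L\ge1/\sigma$. If $\psi$ is real, supported in $|y-\log L|\le\sigma$, and $|D^j\psi|\le C\sigma^{-j}$ for each $j\ge0$, then $\psi^2$ has cost at most $C\sigma^{-a}$.*

**Proof.** For the first claim use (C4) with the density $(\kappa_k/e_k)^{1/2}z_v^k$. Its squared $L^1$ norm is $\kappa_ke_{k/2}^2/e_k\asymp(k+1)^a$.

For the second, fix orthonormal $o,v_0$. On the unit sphere of $o^\perp$, which has dimension $2a$, let $g$ be a smooth probability density supported within angle $\sqrt\sigma$ of $v_0$, with $j$-th derivatives $O(\sigma^{-a-j/2})$. Put $Z_k=\int z_v^kg(v)\,dv$. By (2.3), $\|Z_k\|_2^2=e_kG(k)$, where
$$G(k)=\mathbb E\,e^{-kU},\qquad U=-\log\frac{1+\langle v,v'\rangle}2\asymp|v-v'|^2,$$
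and $v,v'$ are independent with density $g$.

We have $\mathbb P(U\le s)\asymp(s/\sigma)^a$ for $s\le\sigma$. Hence, for $k\asymp L$,
$$G(k)\asymp(\sigma L)^{-a},\qquad k^j|G^{(j)}(k)|\le CG(k/2).$$
So $c_k=\psi(\log(k+a))\,(\kappa_k/(e_kG(k)))^{1/2}$ has $O(\sigma L)$ nonzero terms, and its $j$-th differences are $O(L^{2a}\sigma^{a/2}(\sigma L)^{-j})$. By (C4), the density $\nu=\sum c_kZ_k$ has $\hat\mu_\nu=\psi^2$. It remains to bound $\|\nu\|$.

Write $\nu=\int F(z_v)g(v)\,dv$ with $F(z)=\sum c_kz^k$, and put $A=\sigma^{1+a/2}L^{1+2a}$. By summation by parts, the termwise $j$-th primitive of $F$ satisfies, for every $n$,
$$|F_j(z)|\le CAL^{-j}(1+\sigma L|1-z|)^{-n}\qquad(|z|\le1).$$
In particular $|\nu|\le CA$. Write $x=o\cos\vartheta+\omega\sin\vartheta$ with $\omega\perp o$, and let $\beta$ be the angle between $\omega$ and $v_0$. Put
$$\Theta_1=\sigma L\vartheta,\qquad\Theta_2=\sqrt\sigma L\sin\vartheta\sin\beta .$$

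(i) If $\vartheta\ge\pi/2$ or $\sin\beta\le1/2$, then $|1-z_v(x)|\ge c\vartheta$ on the support of $g$. Thus $|\nu(x)|\le CA\Theta_1^{-n}$.

(ii) If $\sin\beta\ge2\sqrt\sigma$, the gradient of $s=\langle\omega,v\rangle$ has length comparable to $\sin\beta$ on the support of $g$. After rescaling $v$ by $\sqrt\sigma$ and $s$ by $\sqrt\sigma\sin\beta$, the map $v\mapsto s$ is a uniform submersion with bounded derivatives. So the $n$-th derivative of the density of $s$ has $L^1$ norm $O((\sqrt\sigma\sin\beta)^{-n})$. Since $z_v(x)=\cos\vartheta+\mathrm is\sin\vartheta$, integrating by parts $n$ times in $s$ gives $|\nu(x)|\le CA\Theta_2^{-n}$.

Where (i) does not apply, (ii) does, and $\Theta_1\le C\Theta_2$. Where (ii) does not apply, (i) does, and $\Theta_2\le2\Theta_1$. Hence $|\nu|\le CA(1+\Theta_1+\Theta_2)^{-n}$ everywhere.

By the law of $z_{v_0}$, the set $\{\Theta_1+\Theta_2\le\lambda\}$ has measure at most $C\lambda^{1+2a}(\sigma L)^{-1}(\sqrt\sigma L)^{-2a}$. Taking $n>1+2a$ gives $\|\nu\|\le C\sigma^{-a/2}$. $\square$

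### 3.4 The Cost of a Nonnegative Symbol

Let $\varepsilon$ be small and $R=\varepsilon^{-4}$. To each distance $t$ in one factor we attach a probability $\chi_t$.

- If $t$ is an endpoint of its range, $\chi_t=\delta_t$.
- If $0<t\le\pi/2$ on a sphere, or $t>0$ on $\mathbb R^d$, $\chi_t$ is a fixed smooth bump rescaled to $[t-t/R,t]$.
- If $\pi/2<t<\pi$ on a sphere, $\chi_t$ is the reflection of $\chi_{\pi-t}$ about $\pi/2$.

For a finite sum $\mu=\sum_t\mu_t\delta_t$ put $\mu^R=\sum_t\mu_t\,\chi_{t_1}\otimes\chi_{t_2}\otimes\chi_{t_3}$.

**Proposition 3.5.** *Let the $\mu_t$ be real symmetric, with $\sum\|\mu_t\|\le1$ and $\hat\mu\succeq0$ on $\Lambda$. Then $\hat\mu^R+C\varepsilon\,\mathrm{Id}$ has cost at most $C\varepsilon^{-138-(a_1+a_2)/2}$.*

**Proof.** We localize and then factor, a strategy familiar from Fefferman and Phong (1978). By (C3) we may fix the parities of $k_1,k_2$. On a sphere, the numbers $\log(k+a)$ with $k$ of the chosen parity are called *nodes*.

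*Step 1: derivatives.* Work in one factor, with $t>0$, and $t\le\pi/2$ on a sphere. Substitute $v=ts$ in (2.2). Then $t^{-j}\partial_\xi^j\phi_\xi(t)$ is the Fourier transform, at $\xi t$, of $(1-s^2)_+^{a-1}$ times a cutoff whose derivatives are bounded uniformly in $t$. The transform of $(1-s^2)_+^{a-1}$ decays with exponent $a$, so
$$|\partial_\xi^j\phi_\xi(t)|\le Ct^j(1+\xi t)^{-a}.$$

Let $u_t=\int\phi_\xi\,d\chi_t$. Then $\xi^6u_t=\int\phi_\xi\,(\mathcal L^*)^3\chi_t$, where $\mathcal L^*$ is the formal adjoint of the radial operator, and $\|(\mathcal L^*)^3\chi_t\|\le C(R/t)^6$. With $x=\xi t$ we obtain
$$|\xi^j\partial_\xi^ju_t|\le Cx^j(1+x)^{-a}\min(1,(R/x)^6).$$

Put $\theta=5/(\ell+2)\le1$ and $\rho=R^\theta$, so that $\rho^{\ell+2}=\varepsilon^{-20}$. For $j\le\ell+2$ we have $x^j(1+x)^{-a}\le x^{\theta j}$ and $\theta j\le5$. Consequently $|u_t|\le1$ and
$$|D^ju_t|\le C\rho^jw_t\quad(1\le j\le\ell+2),\qquad w_t(y)=e^{-\theta|y-\log(R/t)|}.\tag{3.2}$$

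For $\pi/2<t<\pi$ on a sphere, let $u_t=(-1)^ku_{\pi-t}$ and $w_t=w_{\pi-t}$. At endpoints let $u_t$ be the appropriate constant $\pm1$, and $w_t=0$. Then
$$M(y)=\sum_t\mu_t\prod_iu_{t_i}(y_i)$$
is defined on $\mathbb R^3$, and equals $\hat\mu^R$ when $y_1,y_2$ are nodes. At such points $M\succeq-C\varepsilon\,\mathrm{Id}$, by Lemma 3.2(a) applied to the kernels $\phi_\xi$ with $N\to\infty$.

*Step 2: localization.* In factor $i$ put
$$w=\sum_t\|\mu_t\|w_{t_i},\qquad B=\rho\varepsilon^{-1/\ell},\qquad\sigma=\sqrt\varepsilon/\rho .$$
Then $\int w\le C$ and $w(y')\le e^{|y-y'|}w(y)$. Also $\rho\le B\le1/\sigma$ and $B^\ell\le\varepsilon^{-21}$.

Cut $\mathbb R$ into at most $C\rho/\varepsilon$ intervals, each with $\int w\le\varepsilon/\rho$. Replace each cut by the two ends of an interval $[j/B,(j+1)/B]$, $j\in\mathbb Z$, containing it. These intervals are the *short cells*. The remaining intervals are the *long cells*. They have length at least $1/B$ and satisfy $\int w\le\varepsilon/\rho$.

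Choose smooth real $\psi_c$, indexed by the cells, with $\sum\psi_c^2=1$ and $|D^j\psi_c|\le CB^j$. We require $\psi_c$ to be supported within $1/(3B)$ of $c$, and to vary only within $1/(3B)$ of the ends of $c$. Define $Tu=\sum_c\psi_c^2P_cu$, as follows.

1. On a long cell, $P_cu=u(y_c)$ for a fixed $y_c\in\operatorname{supp}\psi_c$. On a sphere, $y_c$ is chosen to be a node whenever possible.
2. On a short cell of $\mathbb R^d$, $P_cu$ is the Taylor polynomial of degree $\ell-1$ at the midpoint.
3. On a short cell of a sphere lying above $1+\log(1/\sigma)$, $P_cu=u*\zeta^2$. Here $\zeta(y)=\sigma^{-1/2}\zeta_0(y/\sigma)$, with $\zeta_0$ a fixed even smooth bump on $[-1,1]$ and $\int\zeta_0^2=1$.
4. On the other short cells of a sphere, $P_cu=u$.

The operator $T$ preserves constants. We claim that
$$\sum_t\|\mu_t\|\,|D^j(u_{t_i}-Tu_{t_i})|\le C\varepsilon B^j\qquad(0\le j\le\ell).\tag{3.3}$$
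By Leibniz's rule it suffices to check this on $\operatorname{supp}\psi_c$, with $P_c$ in place of $T$. In case 1, we have $\int w\le C\varepsilon/\rho$ and $\sup w\le CB\varepsilon/\rho$ on that support, so (3.2) gives the claim. Taylor's formula gives the bound $C\rho^\ell B^{j-\ell}=C\varepsilon B^j$ in case 2, and $C\sigma^2\rho^{j+2}=C\varepsilon\rho^j$ in case 3. Case 4 is trivial.

Let $Z$ be the $1/B$-neighbourhood of the cell ends, and $\tilde w_t=\max(w_t,1_Z)\le1$. Since $Tu_t$ is locally constant off $Z$,
$$|Tu_t|\le C,\qquad|D^ju_t|+|D^jTu_t|\le CB^j\tilde w_t\quad(1\le j\le\ell),\qquad\int\tilde w_t\le C/\varepsilon.\tag{3.4}$$

*Step 3: the remainder.* Let $E=M-T_1T_2T_3M$, and write $B^\beta=\prod B_i^{\beta_i}$ for $\beta_i\le\ell_i$. Telescoping and (3.3)–(3.4) give
$$\|D^\beta E\|\le C\varepsilon B^\beta,\qquad\|D^\beta E\|\le CB^\beta\sum_t\|\mu_t\|\prod_{i\in S}\tilde w_{t_i}(y_i)\tag{3.5}$$
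for every $S\subset\{i:\beta_i>0\}$.

Choose $C_1$ with $\|E\|\le C_1\varepsilon/2$, and let $Q=(C_1\varepsilon\,\mathrm{Id}+E)^{1/2}$. Differentiating the binomial series gives
$$\|D^\alpha Q\|\le C\sum\prod_j\varepsilon^{-1}\|D^{\beta^{(j)}}E\|,$$
where the sum runs over the decompositions of $\alpha$ into nonzero multi-indices $\beta^{(j)}$.

In each product, assign every variable with $\alpha_i>0$ to one term that is differentiated in it. Use the second bound in (3.5) for these terms, of which there are at most three, with $S$ the set of variables assigned. Use the first bound for the others. Integrating with (3.4), Lemma 3.3 applies with
$$H=C\varepsilon^{-6}\prod_iB_i^{\ell_i}\le C\varepsilon^{-69}.$$
Its continuity assumption holds by (3.2), and because $Tu_t$ is constant near $\pm\infty$. Thus $C_1\varepsilon\,\mathrm{Id}+E$ has cost at most $C\varepsilon^{-138}$.

*Step 4: the main term.* On a sphere, call $y'$ *admissible* if it is a node or $y'\ge\log(1/\sigma)$. In the second case the neighbouring nodes are $O(\sigma)$ apart. Linear interpolation between them has error $O(\sigma^2\rho^2)=O(\varepsilon)$. So $M(y_1',y_2',\cdot)\succeq-C\varepsilon\,\mathrm{Id}$ for admissible $y_1',y_2'$.

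Let $M'=M+C_2\varepsilon\,\mathrm{Id}$ with $C_2$ large, and fix admissible $y_1',y_2'$. On a long cell of $\mathbb R^d$, $P_cM'$ is a positive semidefinite constant, which has a square root $G$. On a short cell, $P_cM'$ is a bounded polynomial in $y_3$, positive semidefinite on the concentric interval of triple length. Parametrize that interval affinely by $\cos\vartheta$.

By the matrix Fejér–Riesz theorem (Rosenblum, 1968), a positive semidefinite trigonometric polynomial equals $GG^*$, where $G$ is a polynomial in $e^{\mathrm i\vartheta}$ of no larger degree. Here $\|G\|\le C$, so the coefficients of $G$ are bounded. As $\operatorname{supp}\psi_c$ stays away from the ends of the tripled interval, $\|D^j(\psi_cG)\|\le CB^j$. Applying Lemma 3.3 on each cell, $T_3M'(y_1',y_2',\cdot)$ has cost at most $C(\rho/\varepsilon)B^{2\ell}\le C\varepsilon^{-43}$.

On a sphere, the restriction of $\psi_c^2P_cu$ to the nodes is a mixture of scalar symbols, multiplied by values $u(y')$ at admissible points.

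- In case 1 the symbol is $\psi_c^2$, of cost at most $CB^{2\ell}$ by Lemma 3.3. It is omitted if its support contains no node.
- In case 3 the symbols are $(\psi_c\zeta(\cdot-y'))^2$, integrated over an interval of length at most $C$. Each has cost at most $C\sigma^{-a-1}$ by Lemma 3.4.
- In case 4 they are at most $C/\sigma$ indicators of nodes, with weights in $[0,1]$. Each has cost at most $C\sigma^{-a}$ by Lemma 3.4.

The total over all cells is at most $C(\rho/\varepsilon)(B^{2\ell}+\sigma^{-a-1})\le C\varepsilon^{-43-a/2}$.

By (C1), $T_1T_2T_3M'$ agrees at the nodes with a symbol of cost at most $C\varepsilon^{-129-(a_1+a_2)/2}$. Finally,
$$M+(C_1+C_2)\varepsilon\,\mathrm{Id}=(C_1\varepsilon\,\mathrm{Id}+E)+T_1T_2T_3M'.\qquad\square$$

**Proof of Theorem 3.1.** For bounded $N$ take $\widetilde K=0$. Otherwise let $K',\eta$ be as in Lemma 3.2(b), and $\varepsilon=\eta^\gamma\ge N^{-1/2}$. Let $\mu$ be as in Proposition 3.5. By Lemma 3.2(a), $|\langle K,\mu\rangle-\langle K',\mu^R\rangle|\le C\varepsilon$. The constant $\mathrm{Id}$ is the symbol of $\mathrm{Id}\,\delta_0$, so
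$$\langle K,\mu\rangle\ge-C\varepsilon-C\eta\,\varepsilon^{-138-(a_1+a_2)/2}\ge-C\varepsilon,\tag{3.6}$$
because $139+(a_1+a_2)/2\le1/\gamma$.

Restrict all kernels to a finite subset of $I$ containing $0$. The norm dual to $\|\cdot\|_\infty$ is $\sum\|\mu_t\|$, and a functional that is nonnegative on the cone $\mathcal P$ has $\hat\mu\succeq0$. By Hahn–Banach and (3.6), some member of $\mathcal P$ is within $C\varepsilon$ of $K$ on this set.

The corresponding measures $F$ have trace at most $1+C\varepsilon$, so they lie in a weak-star compact set. For each $t$, the condition $\|K(t)-\int\phi_\xi(t)\,dF\|_{\rm tr}\le C\varepsilon$ is weak-star closed. Hence one $F$ satisfies all these conditions, and it defines $\widetilde K$.

As $t\to0$ with all $t_i>0$, we have $\widetilde K(0)-\widetilde K(t)\to F(\overline\Lambda\setminus\Lambda)$. If $K$ is continuous at $0$, this matrix has trace at most $C\varepsilon$, and we may discard that part of $F$. $\square$

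## 4 The Limits of Stability

### 4.1 Sharpness of the Exponent

**Theorem 4.1.** *For $d_1,d_2,d\ge2$ and every $N$, there is a continuous normalized kernel, positive definite of order $N$, at distance at least $cN^{-4/(d_1+d_2-2)}$ from $\mathcal P$.*

The example uses harmonics whose degrees on the two spheres differ by half an odd integer. The following lemma handles the resulting branch cut. Call an angle $\alpha\in(-\pi,\pi]$ *transversal* if $\pi/8<|\alpha|<7\pi/8$.

**Lemma 4.2.** *Let $b_j\in\mathbb C$ and $\vartheta_j\in\mathbb R$, and let $\alpha_{jl}\in(-\pi,\pi]$ equal $\vartheta_j-\vartheta_l$ modulo $2\pi$. Then*
$$\sum_{|\alpha_{jl}|\le\pi/8}b_j\bar b_l\,e^{\mathrm i\alpha_{jl}/2}\ge-2\sum_{\alpha_{jl}\ \rm transversal}|b_j||b_l|.$$

**Proof.** Let $S_0$ and $S_1$ contain the indices whose directions $\vartheta_j$ are within $\pi/8$ of the real and the imaginary axis, respectively. After a rotation, $\sum_{S_0}|b_j|\le\sum_{S_1}|b_j|$.

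Represent the angles in $(-\pi,\pi]$. Add the two squares $|\sum b_je^{\mathrm i\vartheta_j/2}|^2$, taken over $\vartheta_j>0$ and over $\vartheta_j\le0$. This nonnegative sum differs from the left side only at transversal pairs and at pairs in $S_0\times S_0$. The latter contribute at most $\sum_{S_0\times S_1}|b_j||b_l|$, and all pairs in $S_0\times S_1$ are transversal. $\square$

**Proof of Theorem 4.1.** It suffices to construct a scalar kernel that is constant in $t_3$. For general $p$, multiply it by $\mathrm{Id}/p$ and take the trace of any approximant. Write $a=a_1+a_2$ and let $L$ be a large integer.

On each sphere choose, independently, a uniformly random orthonormal pair $(o,v)$, and let $z_1,z_2$ be the functions of Section 2.2. Primes denote values at $x'$, and $\alpha_i=\arg(z_i\bar z_i')$. Define
$$A=\Big(\frac{1+z_1z_2}2\Big)^Lz_2^L|z_2|^{1/2},\qquad f(x,x')=\frac{\mathbb E\big[A\bar A'e^{\mathrm i\alpha_2/2}1_{|\alpha_2|\le\pi/8}\big]}{\mathbb E|A|^2}.$$
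Then $f$ depends only on $(t_1,t_2)$, is real by conjugation symmetry, and $f(0)=1$.

*Positivity of order $N$.* Put $s_i=1-|z_i|^2$ and $\varphi=\arg(z_1z_2)$. The angle $\varphi$ is uniform and independent of the two random planes. We have
$$|A|\le e^{-cL(s_1+s_2+\varphi^2)},$$
and $|A|\ge c$ when $s_1+s_2+\varphi^2\le1/L$. Thus $\mathbb E|A|^2\ge cL^{-a-1/2}$. We claim that, uniformly in $x,x'$,
$$\mathbb E\big[|AA'|\,1_{\alpha_2\ \rm transversal}\big]\le CL^{-2a-1/2}.\tag{4.1}$$

Up to an error $e^{-cL}$, we may restrict to the event that $s_i,s_i',|\varphi|,|\varphi'|$ are all below a small constant. Since $\alpha_1+\alpha_2\equiv\varphi-\varphi'$, transversality then forces $|\sin\alpha_i|\ge c$ for both $i$. Projection decreases area, so $|z_iz_i'\sin\alpha_i|\le\sin t_i$. The event is therefore empty unless $\sin t_1,\sin t_2\ge c$.

In that case, $s_i+s_i'\le s$ forces the $i$-th random plane to lie within $C\sqrt s$ of the span of $x_i,x_i'$. The Grassmannian has dimension $4a_i$, so this has probability at most $Cs^{2a_i}$. Integrating the exponential bound proves (4.1).

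Apply Lemma 4.2 with $b_j=c_jA(x_j)$ and $\vartheta_j=\arg z_2(x_j)$, for real $c_j$ and $N$ points of the hypertorus. Taking expectations,
$$\sum_{j,l}c_jc_lf(x_j,x_l)\ge-CL^{-a}\Big(\sum|c_j|\Big)^2\ge-CNL^{-a}\sum c_j^2 .$$
Choose $L\asymp N^{1/a}$ with a large constant. Then $f_1=(f+1_{\{0\}})/2$ is positive definite of order $N$.

*The kernel near the diagonal.* Expand $A$ by the binomial theorem and average over the first pair. The cross terms vanish, and $\mathbb E(z_1\bar z_1')^k=e_k^{(1)}\phi_{k+a_1}(t_1)$, where superscripts indicate the sphere. The second sphere contributes the principal power $(z_2\bar z_2')^n$, with $n=k+L+1/2$.

Suppose $t_2\le1/10$ and $|z_2'|\ge1/2$. Then $|\alpha_2|<\pi/8$. The power is harmonic and homogeneous of degree $n$ in $x_2$, so it is an eigenfunction of $\mathcal L$ on the cap about $x_2'$. Its mean over the points at distance $t_2$ is therefore $|z_2'|^{2n}\phi_{n+a_2}(t_2)$. The event $|z_2'|<1/2$ contributes $O(2^{-n})$.

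With $b=L+\frac12+a_2-a_1$, this gives
$$f(t_1,t_2)=\sum_{k=0}^L\lambda_k\,\phi_{k+a_1}(t_1)\,\phi_{k+a_1+b}(t_2)+O(e^{-cL})\qquad(t_2\le1/10).\tag{4.2}$$
The weights $\lambda_k$ sum to one and are proportional to $\binom Lk^2e_k^{(1)}e_n^{(2)}$. At least half of their mass lies on $k\ge L/4$.

*A separating functional.* Consider the product over four choices of signs
$$P(\xi_1,\xi_2)=\prod_{\pm,\pm}\big((\xi_2\pm\xi_1\pm b)^2-\tfrac14\big).$$
It is a polynomial in $\xi_1^2,\xi_2^2$. It is nonnegative on $\Lambda$, where each $\xi_2\pm\xi_1\pm b$ lies in $\mathbb Z+\frac12$. At the pairs occurring in (4.2),
$$P=-\tfrac14(4b^2-\tfrac14)(4\xi_1^2-\tfrac14)(4\xi_2^2-\tfrac14).$$
This is negative, and at most $-cL^6$ when $k\ge L/4$.

On each sphere, let $g_i$ be the convolution square of a smooth zonal probability bump of radius $1/(10L)$. Its symbol is nonnegative and $\|\Delta^jg_i\|_1\le CL^{2j}$. By (2.2), $\int\phi_\xi g_i\ge1/2$ for all real $\xi\in[0,3L]$.

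Substitute $\mathcal L_i$ for $\xi_i^2$ in $P$ and apply the resulting operator to $g_1\otimes g_2$. This defines an absolutely continuous measure $\mu$ in $(t_1,t_2)$ with $\|\mu\|\le CL^8$. Place it at $t_3=0$. Self-adjointness gives $\langle\widetilde K,\mu\rangle\ge0$ for every $\widetilde K\in\mathcal P$. By (4.2), however, $\langle f_1,\mu\rangle\le-cL^6$.

*Continuity.* Let $\Pi$ be a Borel map of the hypertorus onto a finite net, moving points very little. Let $K(x,x')$ be the mean of $f_1(\Pi Ox,\Pi Ox')$ over $O\in O(d_1+1)\times O(d_2+1)$. This is a normalized kernel of order $N$. It is continuous, being a finite combination of convolutions of indicators.

By (4.2) and dominated convergence, $\langle K,\mu\rangle\le-cL^6$ once the net is fine enough. So $K$ is at distance at least $cL^{-2}\asymp N^{-2/a}$ from $\mathcal P$. $\square$

### 4.2 Factors of Dimension One

The next example combines the random Cayley graphs of Alon and Roichman (1994) with alternating local correlations, as used in the integrality gaps of Charikar et al. (2009).

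**Theorem 4.3.** *If one of $d_1,d_2,d$ equals $1$, then $\mathcal E(N)=1$ for every $N$.*

**Proof.** The zero kernel gives $\mathcal E(N)\le1$. For the converse we again take $p=1$, and work on the factor of dimension one. Fix a small $\varepsilon$ and an integer $r\geq1$ with $N(1-\varepsilon)^r\le\varepsilon$.

For a large prime $q$, choose $m=\lceil\log^2q\rceil$ independent uniform elements $s_j\in\mathbb Z_q$. Put $S(n)=\sum n_js_j$ for $n\in\mathbb Z^m$. By Hoeffding's inequality and union bounds, the following hold with probability tending to one:

(i) $m^{-1}\sum_j\cos(2\pi ks_j/q)\ge-\varepsilon$ for all $k$;

(ii) $S(n)\ne0$ whenever $0<|n|_1\le2Nr$.

Define $f(S(n))=(\varepsilon-1)^{|n|_1}$ for $|n|_1\le r$, and $f=0$ elsewhere. Given $N$ distinct points, join two of them if $f$ is nonzero at their difference. Lift each component to points $n_j\in\mathbb Z^m$ along a spanning tree. By (ii), the matrix of $f$ on that component is entrywise within $(1-\varepsilon)^r$ of the positive semidefinite matrix $[(\varepsilon-1)^{|n_j-n_l|_1}]$. So $f_1=(f+\varepsilon1_{\{0\}})/(1+\varepsilon)$ is positive definite of order $N$.

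The same is true of its piecewise linear interpolant
$$K(x-x')=\int_0^1f_1(\lfloor x+u\rfloor-\lfloor x'+u\rfloor)\,du,\tag{4.3}$$
on the circle $\mathbb R/q\mathbb Z$ or on the line.

Let $g$ be positive definite and within $\delta$ of $K$, and restrict it to the integers. On the line, replace $g(n)$ by $\lim_JJ^{-1}\sum_{j=1}^Jg(n+jq)$. By Herglotz's theorem this limit exists and is positive definite on $\mathbb Z_q$. Now (i) gives
$$-\varepsilon(1+\delta)\le\frac1m\sum_jg(s_j)\le\delta-\frac{1-\varepsilon}{1+\varepsilon}.$$
Hence $\delta\ge1-O(\varepsilon)$. $\square$

A modulus of continuity restores stability.

**Proposition 4.4.** *Let $d_1,d_2,d\ge1$, and let $K$ be continuous, normalized and positive definite of order $N\ge3m^3$, with $m$ even. Let $\omega_m$ be the supremum of $\|K(t)-K(t')\|_{\rm tr}$ over $\max_i|t_i-t_i'|\le2\pi/\sqrt m$. Then some $\widetilde K$ of the form (1.1) satisfies, for $t_3\le\sqrt m$,*
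$$\|K(t)-\widetilde K(t)\|_{\rm tr}\le\omega_m+C(m^3/N)^{4/(d_1+d_2+602)}+(1+t_3)/\sqrt m .$$
*If $d\ge2$, the last term and the restriction on $t_3$ can be omitted.*

**Proof.** In a factor of dimension one take equally spaced points $x_1,\dots,x_m$. On a circle use step $2\pi/m$ and put $q=m$. On the line use step $m^{-1/2}$ and put $q=2m$. For $k\in\mathbb Z_q$ let
$$K_k=\frac1{mq}\sum_{j,l}\cos\frac{2\pi k(j-l)}q\;K(\operatorname{dist}(x_j,x_l),\cdot).$$
These kernels have order $\lfloor N/m\rfloor$ on the other factors, and $\sum_k\operatorname{tr}K_k(0)=1$. The sum $\sum_kK_k\cos(2\pi kn/q)$ is the value of $K$ at $n$ steps, multiplied on the line by $1-|n|/m$ for $|n|\le m$.

Repeat this for each factor of dimension one. Apply Theorem 3.1 to the resulting coefficients, regarded as constant on dummy factors of dimension two. The errors are proportional to the traces at $0$, so they add up to the middle term.

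Finally, interpolate the cosines linearly. By (4.3) the interpolants are positive definite, so they are cosine series with nonnegative summable coefficients. The interpolation and the factor $1-|n|/m$ account for the other two terms. $\square$

A continuous positive definite kernel is uniformly continuous, so it is a locally uniform limit of expansions (1.1). The Gegenbauer coefficients converge locally uniformly too. Their limits are continuous and positive definite, and they are summable at $0$ by Fatou's lemma. This recovers the representation of Bachoc et al. (2022) in all dimensions.

## 5 Conclusions

The spectral representation (1.1) is stable under positivity of finite order exactly when no factor has dimension one. The best exponent is then $4/(d_1+d_2+O(1))$, uniformly in $d$ and $p$.

Two questions remain open. We have not optimized the number $600$, and the two bounds are far apart in low dimensions. We also do not know whether the measurability assumption in Theorem 3.1 is needed for factors of dimension two.
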